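\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Worst-Case Rates of the PAPC Method for Pointwise Quadratically Supportable Saddle Point Problems with Blockwise Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the \emph{Proximal Alternating Predictor-Corrector} (PAPC) algorithm with constant step sizes can converge on finite-dimensional convex problems $\min_x f(x)+\sum_i g_i(A_i^Tx)$. We assume that a saddle point exists, that $f$ has a Lipschitz gradient and is pointwise quadratically supportable at the solution, and that each $A_i$ is injective. Luke and Shefi stated a linear rate in this setting. We show that it holds for all such $f$ and $g_i$ only when the whole matrix $(A_1,\dots,A_p)$ is injective, and that the other matrices fall into two classes. If every block involved in a linear dependence is a single column, then a positive nonincreasing sequence $\eps_k$ is an eventual lower bound for the primal error on some instance if and only if $\sum\eps_k<\infty$. For all remaining matrices the condition is $\sum\eps_k/\sqrt k<\infty$. The slow instances have Lipschitz $g_i$ and a unique saddle point, and they do not depend on the step sizes. The upper bounds come from a theorem that needs no rank condition: under the other hypotheses, the PAPC iterates have finite length.
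\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 65K05; Secondary 47H09, 49M29, 52A41.}

\section{Introduction}

We consider the PAPC algorithm \cite{LV,CHZ,DST} for minimizing the sum of a smooth convex function $f$ and finitely many convex terms $g_i(A_i^Tx)$. Luke and Shefi \cite{LS} replaced strong convexity of $f$ by a quadratic lower bound at the solution alone, which they called pointwise quadratic supportability. They stated that PAPC then converges linearly whenever each $A_i$ has full column rank, and used this to estimate the distance to the solution from the length of a step.

Their proof uses more than the blockwise condition. The rate in \cite[Theorem 3.1]{LS} depends on $\lambda_{\min}(\A^T\A)$ for $\A=(A_1,\dots,A_p)$, and this number vanishes as soon as the ranges of the blocks are linearly dependent. That happens whenever two terms act on the same variable, as in the multiresolution model of \cite[Section 4.2]{LS}. Example \ref{ex:scalar} shows that linear convergence can then fail, even with one primal variable. Our aim is to find exactly what the hypotheses of \cite{LS} guarantee.

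The answer depends only on which blocks take part in a linear dependence. Fix $\A$. Call a positive nonincreasing sequence $(\eps_k)$ \emph{attainable} if $\|x^k-\hat x\|\ge\eps_k$ for all large $k$ in some run of PAPC with admissible constant step sizes, on some problem with this matrix that satisfies Assumptions \ref{A1} and \ref{A2} below. Corollary \ref{c:exact} gives the following classification.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Dependent blocks & $(\eps_k)$ is attainable iff & Primal error\\
\midrule
I & none & $\limsup\eps_k^{1/k}<1$ & R-linear\\
II & some, all single columns & $\sum\eps_k<\infty$ & $o(1/k)$\\
III & at least one with $\ge2$ columns & $\sum\eps_k/\sqrt k<\infty$ & $o(1/\sqrt k)$\\
\bottomrule
\end{tabular}
\end{center}
The linear rate for type I is the result of \cite{LS}. For type III, the sequence $k^{-1/2}(\log k)^{-\eta}$ is attainable exactly when $\eta>1$. The lower bounds (Theorem \ref{t:lower}) apply to every matrix of the given type, and one choice of the $g_i$ serves for all admissible step sizes. The same classification decides when a stopping rule can work: the primal error is bounded by a multiple of the last step on all instances if and only if $\A$ is not of type III (Corollary \ref{c:stop}).

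The main step towards the upper bounds is Theorem \ref{t:length}. It states that, under the same assumptions but with no rank condition, the primal-dual iterates have finite length. No Kurdyka--\L ojasiewicz property or dual growth condition is assumed. We show that the iterates, sampled at geometrically growing times, form a self-contracted sequence once one coordinate is added and a non-Euclidean norm is used. Pointwise quadratic supportability then bounds the full length by the sampled length.

Sufficient conditions for linear convergence of primal-dual splitting can be found in \cite{CHZ,LS,DBGLD}, and for an accelerated version of PAPC in \cite{CSR}. Without such conditions, the general theory gives square summable steps of size $o(1/\sqrt k)$ \cite{Davis,DY}; the examples of sharpness in \cite{DY} are infinite-dimensional. For strongly convex problems, dual methods give a primal error $O(1/\sqrt k)$; see, for instance, \cite{Pang}. Particular finite-dimensional instances with sublinear convergence are known for a Dykstra-type method \cite{WP} and for the primal-dual hybrid gradient method \cite{Jiang}. We know of no earlier result that identifies the worst case for a given matrix, or that separates type II from type III.

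Finite length by way of self-contractedness is known for convex gradient flows \cite{MP,DDDL} and for the proximal gradient method \cite{BD}. Those arguments use the descent of a convex objective, which PAPC does not provide. Other relaxations of self-contractedness are studied in \cite{DDD}. We rely on the theorem of Stepanov and Teplitskaya \cite{ST} for arbitrary norms. The work closest in spirit to ours is that of Siegel and Wojtowytsch \cite{SW}, who used finite length to characterize the decay of the objective along finite-dimensional gradient flows. Their threshold $1/(t\log^2t)$ is the analogue of our type III threshold, and we borrow their idea of building a convex function from a prescribed decay curve.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|y\|_G^2=\ip{y,Gy}$ for $G\succeq0$. The indicator function of a set $S$ is $\iota_S$, the conjugate of $g$ is $g^*$, and $\prox_h(\omega)$ is the minimizer of $h+\frac12\|\cdot-\omega\|^2$. We write $t^+=\max\{t,0\}$ and $\Delta u^k=u^k-u^{k-1}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the step sizes and the starting point, but not on the iteration.

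\section{The model and the algorithm}

Let $A_i:\R^{m_i}\to\R^n$ be linear, $m=\sum_im_i$, $\A y=\sum_iA_iy_i$ and $g(y)=\sum_ig_i(y_i)$. The problem and its Lagrangian are
\[
\min_{x\in\R^n}\ f(x)+\sum_{i=1}^pg_i(A_i^Tx),\qquad K(x,y)=f(x)+\ip{x,\A y}-g^*(y).
\]
We use the hypotheses of \cite{LS}, with the existence of a saddle point stated explicitly.

\begin{assumption}\label{A1}
\begin{enumerate}
\item[(i)] $f:\R^n\to\R$ is convex and has an $L_f$-Lipschitz gradient.
\item[(ii)] Each $g_i$ is proper, lower semicontinuous and convex.
\item[(iii)] Each $A_i$ is injective.
\item[(iv)] $K$ has a saddle point $(\hat x,\hat y)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
$f$ is pointwise quadratically supportable at $\hat x$: for some $\mu>0$ and all $x$ near $\hat x$,
\begin{equation}\label{e:pqs}
f(x)\ge f(\hat x)+\ip{\nabla f(\hat x),x-\hat x}+\tfrac\mu2\|x-\hat x\|^2 .
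\end{equation}
\end{assumption}

By convexity, \eqref{e:pqs} extends to any ball around $\hat x$ after decreasing $\mu$ \cite[Proposition 2.1]{LS}. In particular, $\hat x$ is the only minimizer of $K(\cdot,\hat y)$, and so the only primal solution.

\begin{definition}[type of a block matrix]
Block $i$ is \emph{dependent} if $z_i\ne0$ for some $z\in\ker\A$. The matrix $\A$ is of \emph{type I} if it is injective. It is of \emph{type II} if it is not injective and $m_i=1$ for every dependent block. Otherwise it is of \emph{type III}.
\end{definition}

\begin{example}
The matrix $(I_n,I_n)$ is of type II for $n=1$ and of type III for $n\ge2$. A regularizer $\sum_{ij}g_{ij}(x_i-x_j)$, with one term for each edge of a graph, is of type I on a forest and of type II on any other graph.
\end{example}

\subsection{The algorithm}
Step sizes are \emph{admissible} if $0<\tau<1/L_f$ and $0<\tau\sigma\|\A\|^2\le1$, as in \cite{LS}. Starting from $u^0=(x^0,y^0)$, PAPC computes $u^k=(x^k,y^k)$ by
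\begin{equation}\label{e:papc}
\boxed{\begin{aligned}
p^k&=x^{k-1}-\tau\big(\nabla f(x^{k-1})+\A y^{k-1}\big),\\
y^k&=\prox_{\sigma g^*}\big(y^{k-1}+\sigma\A^Tp^k\big),\\
x^k&=x^{k-1}-\tau\big(\nabla f(x^{k-1})+\A y^{k}\big).
\end{aligned}}
\end{equation}

In the proofs we replace $K$ by $\sigma\big[K(\hat x+\sqrt{\tau/\sigma}\,x,\hat y+y)-K(\hat x,\hat y)\big]$. This change of variables turns \eqref{e:papc} into PAPC with $\tau=\sigma=1$. It multiplies $\A$ by $\sqrt{\tau\sigma}$, so the type is unchanged. In this \emph{normal form},
\[
K(x,y)=f(x)+\ip{x,\A y}-h(y),\qquad h(y)=\sum_ih_i(y_i),
\]
where $f\ge0=f(0)$, $h_i\ge0=h_i(0)$, $\|\A\|\le1$, and $\nabla f$ is $1$-Lipschitz. Put
\[
G=I-\A^T\A,\qquad H=\operatorname{diag}(I,G),\qquad r_k=\|\Delta u^k\|_H .
\]
Then $0\preceq G\preceq I$, and $G$ may be singular. Let $T$ be the map $u^{k-1}\mapsto u^k$. Eliminating $p^k$ gives
\begin{equation}\label{e:omega}
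y^k=\prox_h(\omega^k),\qquad \omega^k=Gy^{k-1}+\A^T\big(x^{k-1}-\nabla f(x^{k-1})\big),
\end{equation}
and
\begin{equation}\label{e:incl}
-\Delta x^k=\nabla f(x^{k-1})+\A y^k,\qquad v^k:=\A^Tx^k-G\Delta y^k\in\partial h(y^k).
\end{equation}
We recall from \cite[Theorem 2.1.5]{Nesterov} that
\begin{equation}\label{e:smooth}
f(x')\ge f(x)+\ip{\nabla f(x),x'-x}+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2 .
\end{equation}
Hence $\nabla f$ is $1$-cocoercive and $I-\nabla f$ is nonexpansive. By \eqref{e:incl}, the vector $\xi^k:=\nabla f(x^k)+\A y^k$ therefore satisfies
\begin{equation}\label{e:xi}
\|\xi^k\|\le\|\Delta x^k\|\le r_k,\qquad \|\A y^k\|\le r_k+\|\nabla f(x^k)\|\le r_k+\|x^k\|.
\end{equation}

\section{Upper bounds for the iterates}

Throughout this section the problem is in normal form, and Assumptions \ref{A1}(i), (ii), (iv) and \ref{A2} hold. The first lemma is the known averagedness of the PAPC map (cf.\ \cite{CHZ,Davis}), which we prove for completeness.

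\begin{lemma}\label{l:avg}
For all $u,u'$,
\[
\|Tu-Tu'\|_H^2+\tfrac12\|(u-Tu)-(u'-Tu')\|_H^2\le\|u-u'\|_H^2 .
\]
\end{lemma}
\begin{proof}
Let $\delta=u-u'$ and $\delta'=Tu-Tu'$, with primal parts $\delta_x$ and $\delta'_x$, and let $w=\nabla f(x)-\nabla f(x')$. By \eqref{e:incl}, monotonicity of $\partial h$ and cocoercivity,
\[
\ip{H(\delta-\delta'),\delta'}\ge\ip{w,\delta'_x}\ge\|w\|^2+\ip{w,\delta'_x-\delta_x}\ge-\tfrac14\|\delta-\delta'\|_H^2 .
\]
Now use $\|\delta\|_H^2-\|\delta'\|_H^2=\|\delta-\delta'\|_H^2+2\ip{H(\delta-\delta'),\delta'}$.
\end{proof}

Fix $R\ge\|u^0\|_H$. We apply the lemma with $u'=0=T0$, and then with $u'=Tu$. It shows that $\|u^k\|_H\le R$, that $(r_k)$ is nonincreasing, and that
\begin{equation}\label{e:second}
\sum_{i\ge k}\|\Delta u^{i+1}-\Delta u^i\|_H^2\le2r_k^2 .
\end{equation}
Choose $\mu\in(0,1]$ such that $f(x)\ge\frac\mu2\|x\|^2$ for $\|x\|\le R$. For $k\ge2$ we have $\A\Delta y^k=-\Delta x^k-\xi^{k-1}$, and so
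\begin{equation}\label{e:eucl}
r_k\le\|\Delta u^k\|=\big(r_k^2+\|\A\Delta y^k\|^2\big)^{1/2}\le3r_{k-1}.
\end{equation}

The next lemma is a discrete inequality of Landau--Kolmogorov type. It is used for both the upper and the lower bounds.

\begin{lemma}\label{l:interp}
Let $P$ be a linear map with $\|Pu\|_H\le\|u\|_H$ for all $u$. For $k,N\ge1$,
\[
\sum_{i=k+1}^{k+N}\|P\Delta u^i\|_H^2\le4\sqrt N\,r_k\max_{k\le i\le k+N}\|Pu^i\|_H .
\]
\end{lemma}
\begin{proof}
Put $w^i=Pu^i$. Summation by parts turns the left side into
\[
\ip{H\Delta w^{k+N},w^{k+N}}-\ip{H\Delta w^{k+1},w^k}-\sum_{i=k+1}^{k+N-1}\ip{H(\Delta w^{i+1}-\Delta w^i),w^i}.
\]
By \eqref{e:second} and Cauchy--Schwarz, this is at most $(2+\sqrt{2N})\,r_k\max_i\|w^i\|_H$.
\end{proof}

The quantity $E_k=-K(x^k,y^k)$ will take the place of an objective value. It need not be monotone or nonnegative.

\begin{lemma}\label{l:energy}
For $1\le k\le l$,
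\begin{align}
E_k&\le Rr_k,\label{e:Ea}\\
E_k&\le E_l+2r_k\|u^l-u^k\|_H,\label{e:Eb}\\
\|x^k\|^2&\le C(E_k^++r_k^2),\label{e:Ec}\\
\sum_{i=k+1}^lr_i^2&\le E_k+Cr_k^2+2\sum_{i=k+1}^l\|\Delta x^i\|^2.\label{e:Ed}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{e:smooth} and \eqref{e:incl}, for all $x$ and $y$,
\begin{align}
K(x,y^k)&\ge-E_k+\ip{\xi^k,x-x^k}+\tfrac12\|\nabla f(x)-\nabla f(x^k)\|^2,\label{e:K1}\\
K(x^k,y)&\le-E_k+\ip{G\Delta y^k,y-y^k}.\label{e:K2}
\end{align}
Since $K(x^k,0)\ge0$, taking $y=0$ gives \eqref{e:Ea}. Bounding $K(x^k,y^l)$ from below by \eqref{e:K1} and from above by \eqref{e:K2} gives \eqref{e:Eb}.

Next, $K(0,y^k)\le0$ and $\|\nabla f(x^k)\|\,\|x^k\|\ge f(x^k)\ge\frac\mu2\|x^k\|^2$. So \eqref{e:K1} with $x=0$ yields
\[
\tfrac{\mu^2}8\|x^k\|^2\le E_k+r_k\|x^k\| .
\]
This implies \eqref{e:Ec}, and also $E_k\ge-2r_k^2/\mu^2$.

Finally, bounding $K(x^i,y^{i-1})$ from both sides and using \eqref{e:xi} gives, for $i\ge2$,
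\[
\|\Delta y^i\|_G^2\le E_{i-1}-E_i+\|\Delta x^{i-1}\|\,\|\Delta x^i\| .
\]
Add $\|\Delta x^i\|^2$, sum over $k<i\le l$, and use the lower bound on $E_l$. This proves \eqref{e:Ed}.
\end{proof}

We need one result from metric geometry.

\begin{proposition}[{\cite[Theorem 3.1]{ST}}]\label{p:ST}
For every norm $|\cdot|$ on $\R^d$ there is a constant $C$ with the following property. If $Z_0,\dots,Z_M$ is self-contracted, that is, $|Z_j-Z_l|\le|Z_i-Z_l|$ whenever $i\le j\le l$, then $\sum_{i<M}\|Z_{i+1}-Z_i\|\le C\|Z_M-Z_0\|$.
\end{proposition}

Because the norm is arbitrary, the proposition extends to sequences that are self-contracted only up to additive errors.

\begin{lemma}\label{l:lift}
Let $z_0,\dots,z_M\in\R^d$ and $\eta_0,\dots,\eta_{M-1}\ge0$ satisfy $\|z_{i+1}-z_l\|\le\|z_i-z_l\|+\eta_i$ for all $i<l\le M$. Then, with $C_0$ depending only on $d$,
\[
\sum_{i<M}\|z_{i+1}-z_i\|\le C_0\Big(\|z_M-z_0\|+\sum_{i<M}\eta_i\Big).
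\]
\end{lemma}
\begin{proof}
Put $Z_i=(z_i,\eta_0+\dots+\eta_{i-1})\in\R^{d+1}$ and $|(z,t)|=\|z\|+|t|$. The hypothesis says that $|Z_{i+1}-Z_l|\le|Z_i-Z_l|$ for $i<l$. Apply Proposition \ref{p:ST}.
\end{proof}

\subsection{Main results: finite length and primal rates}

Let $e_k=\sup_{l\ge k}\|x^l-\hat x\|$.

\begin{theorem}[finite length]\label{t:length}
Let Assumptions \ref{A1}(i), (ii), (iv) and \ref{A2} hold, with $\A$ arbitrary. For all admissible step sizes and every starting point,
\[
\sum_{k\ge1}\|u^k-u^{k-1}\|<\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{e_k}{\sqrt k}<\infty .
\]
\end{theorem}
\begin{proof}
For $j\ge0$, let $k_j$ maximize $E_k$ over $2^j\le k\le2^{j+1}$, and put
\[
\ell_j=2^jr_{2^j},\qquad F_j=\big(2^jE_{k_j}^+\big)^{1/2},\qquad X_j=\max_{2^j\le k\le2^{j+1}}\|x^k\| .
\]

\emph{Step 1: $\ell_j$ and $F_j$ are bounded.} By \eqref{e:Ec},
\begin{equation}\label{e:X}
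2^{j/2}X_j\le C\big(F_j+2^{-j/2}\ell_j\big).
\end{equation}
Take $k=2^j$ and $l=2k$ in \eqref{e:Ed}, and apply Lemma \ref{l:interp} with $P(x,y)=(x,0)$. This gives $kr_{2k}^2\le E_k+Cr_k^2+8\sqrt k\,r_kX_j$. After multiplying by $k$ and using \eqref{e:X},
\[
\tfrac14\ell_{j+1}^2\le F_j^2+C\ell_jF_j+C2^{-j/2}\ell_j^2 .
\]
By Young's inequality, for all large $j$,
\begin{equation}\label{e:rec}
\ell_{j+1}\le\tfrac12\ell_j+CF_j .
\end{equation}
By \eqref{e:Ea} we have $F_j^2\le R\ell_j$. Hence $\ell_{j+1}\le\frac34\ell_j+C$ for large $j$, and both sequences are bounded.

\emph{Step 2: the length is controlled by a sampled length.} Fix an integer $N\ge2$ and put $D_j=\|u^{k_{j+N}}-u^{k_j}\|_H$. Let $\mathcal L_J$, $\mathcal F_J$ and $\mathcal D_J$ be the sums of $\ell_j$, $F_j$ and $D_j$ over $0\le j\le J$. We write $O_N(1)$ for terms with a bound that may depend on $N$ but not on $J$. The constants $C,C_0,C_1$ depend on neither.

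By \eqref{e:Eb}, $F_j^2\le2^{-N}F_{j+N}^2+2\ell_jD_j$, so $F_j\le\frac12F_{j+N}+\sqrt{2\ell_jD_j}$. Summing, and using Step 1 and Cauchy--Schwarz,
\begin{equation}\label{e:F}
\mathcal F_J\le2\sqrt{2\mathcal L_J\mathcal D_J}+O_N(1).
\end{equation}
Summing \eqref{e:rec} gives $\mathcal L_J\le C\mathcal F_J+C$. With \eqref{e:F} and Young's inequality, we obtain
\begin{equation}\label{e:LD}
\mathcal L_J\le C_1\mathcal D_J+O_N(1).
\end{equation}

\emph{Step 3: the sampled length is a small fraction of the length.} Let $s=k_{j+N}-k_j$, so that $0\le s\le2^{j+N+1}$. Since $T^s$ is nonexpansive, for every $l\ge k_{j+2N}$,
\begin{align*}
\|u^{k_{j+N}}-u^l\|_H&\le\|T^su^{k_j}-T^su^l\|_H+\|u^{l+s}-u^l\|_H\\
&\le\|u^{k_j}-u^l\|_H+s\,r_{2^{j+2N}}\\
&\le\|u^{k_j}-u^l\|_H+2^{1-N}\ell_{j+2N}.
\end{align*}
The resulting inequality is trivial for $l=k_{j+N}$. So Lemma \ref{l:lift} applies to the points $H^{1/2}u^{k_j}\in\R^{n+m}$, where $j$ runs through one residue class modulo $N$, with errors $2^{1-N}\ell_{j+2N}$. Adding over the $N$ classes gives
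\begin{equation}\label{e:DL}
\mathcal D_J\le C_0\Big(2NR+2^{1-N}\sum_{j\le J}\ell_{j+2N}\Big)\le2^{1-N}C_0\mathcal L_J+O_N(1).
\end{equation}

\emph{Step 4: conclusion.} Choose $N$ with $2^{1-N}C_0C_1\le\frac12$. Then \eqref{e:LD} and \eqref{e:DL} show that $\sum_j\ell_j<\infty$. Since $\sum_kr_k\le\sum_j\ell_j$, the first claim follows from \eqref{e:eucl}.

Now \eqref{e:DL}, \eqref{e:F} and \eqref{e:X} show in turn that $D_j$, $F_j$ and $2^{j/2}X_j$ are summable. As $e_{2^j}\le\sum_{i\ge j}X_i$,
\[
\sum_k\frac{e_k}{\sqrt k}\le\sum_j2^{j/2}e_{2^j}\le C\sum_i2^{i/2}X_i<\infty .\qedhere
\]
\end{proof}

In particular $u^k$ converges. Its limit is a fixed point of the continuous map $T$, and hence a saddle point.

For types I and II the primal error is bounded by a single step. The proof uses Carath\'eodory's theorem in the manner familiar from Hoffman's error bound \cite{Hoffman}, but the $g_i$ need not be polyhedral. Let $\chi$ be the maximum of $1/\sigma_{\min}(B)$ over all matrices $B$ formed by linearly independent columns of $\A$.

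\begin{proposition}[primal error bound]\label{p:eb}
If $\A$ is of type I or II, then, in normal form and for all $k\ge1$,
\[
\|x^k\|\le\Big(\frac2\mu+\frac\chi{\sqrt\mu}\Big)r_k .
\]
\end{proposition}
\begin{proof}
We drop the index $k$ and put $w=\nabla f(x)$. By the conic Carath\'eodory theorem, the sum of the vectors $A_iy_i$ over the dependent blocks can be written as $\sum\lambda_iA_iy_i$ over the same blocks, where $\lambda_i\ge0$ and the vectors with $\lambda_i>0$ are linearly independent. Put $\lambda_i=1$ for the other blocks, and let $\tilde y_i=\lambda_iy_i$. Then $\A\tilde y=\A y$.

Each dependent block is a single column, and vectors in $\ker\A$ vanish on all other blocks. So the columns of the blocks with $\lambda_i>0$ are linearly independent, and $\|\tilde y\|\le\chi\|\A y\|$. Moreover $\ip{v,\tilde y}=\sum_i\lambda_i\ip{v_i,y_i}\ge0$, because $v_i\in\partial h_i(y_i)$ and $0\in\partial h_i(0)$. By \eqref{e:incl} and \eqref{e:xi},
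\[
\ip{x,\A y}=\ip{v+G\Delta y,\tilde y}\ge-\chi r(r+\|w\|).
\]
Using \eqref{e:smooth} with $x'=0$, we get
\[
\tfrac\mu2\|x\|^2+\tfrac12\|w\|^2\le\ip{w,x}=\ip{\xi-\A y,x}\le r\|x\|+\chi r^2+\chi r\|w\| .
\]
Hence $\frac\mu2\|x\|^2\le r\|x\|+(\chi+\frac12\chi^2)r^2$. Since $\mu\le1$, this gives $(\|x\|-r/\mu)^2\le(1/\mu+\chi/\sqrt\mu)^2r^2$.
\end{proof}

\begin{corollary}\label{c:upper}
Let the hypotheses of Theorem \ref{t:length} hold. If $\A$ is of type II, then $\sum_ke_k<\infty$. If $\A$ is of type I, then for each $R$ there is $\theta<1$ such that, in normal form, $\|Tu\|_H\le\theta\|u\|_H$ whenever $\|u\|_H\le R$.
\end{corollary}
\begin{proof}
Since $r_k$ is nonincreasing, Proposition \ref{p:eb} gives $e_k\le Cr_k$, which is summable. For type I, the proposition and \eqref{e:xi} give $\|u^1\|_H\le\|u^1\|\le Cr_1$, where $C$ depends only on $\mu$ and $\A$. Insert this into $\|u^1\|_H^2+\frac12r_1^2\le\|u^0\|_H^2$.
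\end{proof}

The second assertion recovers the linear rate of \cite{LS} for injective $\A$.

\section{Examples of slow convergence}

We give two constructions, labelled by an exponent $\gamma$. The one with $\gamma=1$ applies to every matrix of type II or III. The one with $\gamma=\frac12$ applies to every matrix of type III. In both, the dual iterates move slowly along a vector in $\ker\A$, and this motion keeps the primal iterates away from the solution.

\subsection{The construction}

Let Assumption \ref{A1}(iii) hold. Number the blocks so that block $1$ is dependent, with $m_1\ge2$ if $\gamma=\frac12$. Among the unit vectors $z\in\ker\A$ with $z_1\ne0$, choose one with the fewest nonzero blocks. Put $a=(z_1/\|z_1\|^2,0,\dots,0)$, so that $\ip{a,z}=1$. If $\gamma=\frac12$, also choose a unit vector $b=(b_1,0,\dots,0)$ with $b_1\perp z_1$. Let $Y=Y_1\times\dots\times Y_p$, where $Y_i=\R z_i$, except that $Y_1=\operatorname{span}\{z_1,b_1\}$ if $\gamma=\frac12$.

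\begin{lemma}\label{l:ker}
$Y\cap\ker\A=\R z$ and $a\ne z$.
\end{lemma}
\begin{proof}
Since $A_1$ is injective, $z_j\ne0$ for some $j\ge2$. Thus $a\ne z$. Let $z'\in Y\cap\ker\A$, and subtract a multiple of $z$ so that $z'_j=0$. Then $z'$ has fewer nonzero blocks than $z$, so $z'_1=0$. If $z'_i\ne0$ for some $i\ge2$, then a suitable $z-\lambda z'$ has first block $z_1$ and fewer nonzero blocks than $z$. This is impossible, so $z'=0$.
\end{proof}

A \emph{profile} is an even, convex, continuously differentiable function $\psi:\R\to[0,\infty)$ that vanishes exactly at $0$. For a profile $\psi$ and $t>0$, define
\[
\begin{aligned}
\gamma=1:&\quad h^\psi(y)=\iota_Y(y)+\int_0^{|\ip{a,y}|}\psi(s)\,ds, &\quad \rho(t)&=\psi(t);\\
\gamma=\tfrac12:&\quad h^\psi=\iota_{\{y\in Y:\ \ip{b,y}\ge\psi(\ip{a,y})\}}, &\quad \rho(t)&=\psi(t)\psi'(t).
\end{aligned}
\]
In both cases $h^\psi(y)=\sum_ih_i^\psi(y_i)$ with proper, lower semicontinuous, convex $h_i^\psi$, and $\rho$ is positive and nondecreasing. Since $\psi'(0)=0$, as $t\downarrow0$ we have
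\begin{equation}\label{e:slow}
\psi(t)=o(t),\qquad\psi\big(t+O(\psi(t))\big)=(1+o(1))\,\psi(t).
\end{equation}

\begin{proposition}\label{p:slow}
Let Assumptions \ref{A1}(i)--(iii) hold. Suppose that $g^*=h^\psi$ near $0$, that $\nabla f(0)=0$, and that $f$ is pointwise quadratically supportable at $0$. Then the origin is the only saddle point.

Fix admissible step sizes, and start PAPC at $(0,t_0z)$ with $t_0>0$ sufficiently small. Then there are positive numbers $s_k\to0$ such that, for all large $k$,
\begin{equation}\label{e:lower}
\|x^k\|\ge c\,\psi(s_k),\qquad\int_{s_k}^1\frac{ds}{\rho(s)}\le Ck .
\end{equation}
Moreover, $\|\Delta u^k\|\ge c\,\psi(s_k)$ for large $k$ if $\gamma=1$, and $\|\Delta u^k\|=o(\psi(s_k))$ if $\gamma=\frac12$.
\end{proposition}
\begin{proof}
Both $f$ and $g^*$ are minimal at $0$, so the origin is a saddle point. Every saddle point has $x=0$, and hence $\A y=0$ and $g^*(y)=0$. Near the origin this forces $y=0$, by Lemma \ref{l:ker} and because $h^\psi(tz)>0$ for $t\ne0$. The set of saddle points is convex, so it is a singleton.

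\emph{Step 1: reduction to $Y$.} Pass to normal form. This rescales $x$, leaves $y$ unchanged, and gives $h=\sigma h^\psi$ near $0$. By \eqref{e:omega}, $\|y^k\|\le\|\omega^k\|\le2\|u^{k-1}\|_H\le2t_0$. For small $t_0$ we may therefore assume that $h=\sigma h^\psi$ everywhere.

All $y^k$ lie in $Y$, so the iteration is PAPC on $\R^n\times Y$ for the restriction of $\A$ to $Y$. From now on $\A$, $G$, $\omega^k$ and $\partial h$ refer to this space. Thus $\ker\A=\R z$ and $Gz=z$. Put $P(x,y)=(x,y-\ip{z,y}z)$ and
\[
t_k=\ip{z,y^k},\qquad q_k=\|Pu^k\|_H,\qquad\alpha_k=\ip{a,y^k},\qquad\bar\alpha_k=\ip{a,\omega^k}.
\]
We have $\|u\|_H^2=\|Pu\|_H^2+\ip{z,y}^2$. By \eqref{e:omega},
\begin{equation}\label{e:om2}
\ip{z,\omega^k}=t_{k-1},\qquad\|\omega^k-t_{k-1}z\|\le2q_{k-1}.
\end{equation}

Let $h^0$ be obtained by replacing $\psi$ with $0$. On $Y$, it is the zero function if $\gamma=1$ and the indicator of $\{\ip{b,y}\ge0\}$ if $\gamma=\frac12$. The corresponding PAPC map $T_0$ commutes with translation by multiples of $(0,z)$. It leaves $\R^n\times(Y\cap z^\perp)$ invariant, and acts there as the PAPC map of a type I problem. By Corollary \ref{c:upper}, there is $\theta<1$ with $\|PT_0u\|_H\le\theta\|Pu\|_H$ whenever $\|u\|_H\le1$.

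Put $\tilde y^k=\prox_{h^0}(\omega^k)$. Then $Tu^{k-1}-T_0u^{k-1}=(-\A(y^k-\tilde y^k),\,y^k-\tilde y^k)$, which has $H$-norm $\|y^k-\tilde y^k\|$. Hence
\begin{equation}\label{e:q}
q_k\le\theta q_{k-1}+\|y^k-\tilde y^k\| .
\end{equation}

\emph{Step 2: an invariant region.} Put $C_2=3+2\sigma\|a\|$ and $B=2C_2/(1-\theta)$. We claim that, if $t_0$ is small enough, then for all $k$,
\begin{equation}\label{e:inv}
0<t_k\le t_0,\qquad q_k\le B\psi(t_k).
\end{equation}
This holds for $k=0$. Assume it for $k-1$, and write $t=t_{k-1}$. None of the smallness conditions on $t_0$ below depends on $k$. By \eqref{e:om2}, $|\bar\alpha_k-t|\le2B\|a\|\psi(t)$. So \eqref{e:slow} gives $0<\bar\alpha_k\le2t_0$ and $\frac12\psi(t)\le\psi(\bar\alpha_k)\le2\psi(t)$.

If $\gamma=1$, then $\tilde y^k=\omega^k$ and $\omega^k-y^k=\sigma\sgn(\alpha_k)\psi(\alpha_k)a$. Taking inner products with $a$ and $z$ gives
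\[
0<\alpha_k\le\bar\alpha_k,\qquad t-t_k=\sigma\psi(\alpha_k),\qquad\|y^k-\tilde y^k\|\le2\sigma\|a\|\psi(t).
\]

If $\gamma=\frac12$, the optimality conditions for the projection give $\omega^k-y^k=\lambda(\psi'(\alpha_k)a-b)$ with $\lambda=(\psi(\alpha_k)-\ip{b,\omega^k})^+$. Also $\tilde y^k=\omega^k+(-\ip{b,\omega^k})^+b$. Taking inner products with $a$ and $z$ gives $0<\alpha_k\le\bar\alpha_k$ and $t-t_k=\lambda\psi'(\alpha_k)$. Since $b\perp z$, \eqref{e:om2} gives $\lambda\le(2+2B)\psi(t)$. Therefore, for small $t_0$,
\[
\|y^k-\tilde y^k\|\le\psi(\alpha_k)+\lambda\psi'(2t_0)\|a\|\le3\psi(t).
\]

In both cases,
\begin{equation}\label{e:step}
\|y^k-\tilde y^k\|\le C_2\psi(t),\qquad0\le t-t_k\le C\rho(\bar\alpha_k),\qquad\bar\alpha_k-\alpha_k=\|a\|^2(t-t_k),
\end{equation}
where $C$ does not depend on $t_0$. In particular $t-t_k=O(\psi(t))$. By \eqref{e:slow}, $t_k>0$ and $\psi(t_k)\ge\frac{1+\theta}2\psi(t)$ for small $t_0$. Then \eqref{e:q} gives
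\[
q_k\le(\theta B+C_2)\psi(t)=\tfrac{1+\theta}2B\psi(t)\le B\psi(t_k).
\]
This proves \eqref{e:inv}.

\emph{Step 3: steps transverse to $z$ are negligible.} Write $\psi_k=\psi(t_k)$. The iterates converge to the only saddle point, so $t_k\downarrow0$. By Step 2, each of $t_{k-1}$, $\alpha_k$ and $\bar\alpha_k$ is $t_k+O(\psi_k)$. Hence
\[
\frac{\psi_{k-1}}{\psi_k}\to1,\qquad\frac{\psi(\alpha_k)}{\psi_k}\to1,\qquad\frac{t_{k-1}-t_k}{\psi_k}\to c_*,
\]
where $c_*=\sigma$ if $\gamma=1$ and $c_*=0$ if $\gamma=\frac12$. We have
\begin{equation}\label{e:split}
r_k^2=\|P\Delta u^k\|_H^2+(t_{k-1}-t_k)^2,
\end{equation}
so $r_k=O(\psi_k)$ by \eqref{e:inv}. For fixed $N$, Lemma \ref{l:interp} gives, as $k\to\infty$,
\[
Nr_{k+N}^2\le\sum_{i=k+1}^{k+N}r_i^2\le C\sqrt N\,\psi_k^2+N\big(c_*^2+o(1)\big)\psi_k^2,
\]
with $C$ independent of $N$. Thus $\limsup_kr_k^2/\psi_k^2\le c_*^2+C/\sqrt N$ for every $N$. By \eqref{e:split},
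\begin{equation}\label{e:trans}
\|P\Delta u^k\|_H=o(\psi_k),\qquad r_k/\psi_k\to c_* .
\end{equation}

\emph{Step 4: the primal error.} If $\gamma=1$, then \eqref{e:incl} reads $\A^Tx^k=\sigma\psi(\alpha_k)a+G\Delta y^k$. The vector $a-z$ is nonzero and orthogonal to $z$. Taking the inner product with it and using \eqref{e:trans},
\[
\ip{\A a,x^k}=\sigma\psi(\alpha_k)\|a-z\|^2+o(\psi_k).
\]
If $\gamma=\frac12$, then $b\perp\ker\A$, so $b=\A^T\nu$ for some $\nu\in\R^n$. By the constraint and \eqref{e:xi},
\[
\psi(\alpha_k)\le\ip{b,y^k}=\ip{\nu,\A y^k}\le\|\nu\|\big(\|x^k\|+r_k\big),
\]
and here $r_k=o(\psi_k)$. In both cases $\|x^k\|\ge c\,\psi_k$ for large $k$.

\emph{Step 5: the time scale.} Put $s_k=t_k+C_3\psi_k$, where $C_3>0$ is so large that $\bar\alpha_k\le s_k$ for all $k\ge1$. Then $\psi(s_k)/\psi_k\to1$. By \eqref{e:step},
\[
0\le s_{k-1}-s_k\le\big(1+C_3\psi'(t_0)\big)(t_{k-1}-t_k)\le C\rho(s_k).
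\]
Since $\rho$ is nondecreasing, $\int_{s_k}^{s_{k-1}}ds/\rho(s)\le C$. Summing over $k$ completes the proof of \eqref{e:lower}. The claims about $\|\Delta u^k\|$ follow from \eqref{e:trans} and \eqref{e:eucl}.
\end{proof}

\begin{example}[blockwise full rank does not give a linear rate]\label{ex:scalar}
Consider
\[
\min_{x\in\R}\ \tfrac12x^2+\tfrac34|x|^{4/3}+|x|,
\]
with the three terms taken as $f,g_1,g_2$ and with $A_1=A_2=1$. Assumptions \ref{A1} and \ref{A2} hold. Near $0$ we have $g^*(y)=y_1^4/4$, which is $h^\psi$ for $\gamma=1$ and $\psi(t)=|t|^3/4$. Then \eqref{e:lower} gives $s_k\ge ck^{-1/2}$. So for all admissible step sizes there is a run with $|x^k|\ge ck^{-3/2}$ for large $k$.
\end{example}

\subsection{Main results: the matching lower bounds}

\begin{theorem}\label{t:lower}
Let $\A$ have injective blocks. Suppose that $\gamma=1$ and $\A$ is of type II or III, or that $\gamma=\frac12$ and $\A$ is of type III. Let $(\eps_k)$ be positive and nonincreasing with $\sum_kk^{\gamma-1}\eps_k<\infty$. Then there are convex $1$-Lipschitz functions $g_1,\dots,g_p$ with the following property.

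Let $f$ satisfy Assumption \ref{A1}(i), have $\nabla f(0)=0$, and be pointwise quadratically supportable at $0$; for instance, $f=\frac12\|\cdot\|^2$. Then the origin is the only saddle point. For all admissible $\tau,\sigma$ there are starting points, arbitrarily close to the origin, for which
\[
\|x^k\|/\eps_k\to\infty .
\]
Along these runs, $\|\Delta u^k\|/\eps_k\to\infty$ if $\gamma=1$, and $\|\Delta u^k\|=o(\|x^k\|)$ if $\gamma=\frac12$.
\end{theorem}
\begin{proof}
By Cauchy condensation, $\sum_j2^{j\gamma}\eps_{2^j}<\infty$. Choose $c_j>0$ with $c_j/\eps_{2^j}\to\infty$ and $\sum_j2^{j\gamma}c_j<\infty$. For $\zeta\ge0$ put
\[
S(\zeta)=\sum_{j\ge0}\frac{c_j}{(1+2^{-j}\zeta)^2},\qquad w(\zeta)=-\frac{S'(\zeta)}{S(\zeta)},\qquad V(\zeta)=\int_\zeta^\infty S(s)\,w(s)^{1-\gamma}\,ds .
\]
The function $S$ is smooth and decreases to $0$. It is log-convex, being a sum of log-convex functions, so $w$ is nonincreasing. Termwise differentiation gives $0<w(\zeta)\le2/(1+\zeta)$. Hence
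\[
V(0)\le C\int_0^\infty s^{\gamma-1}S(s)\,ds\le C\sum_j2^{j\gamma}c_j<\infty,
\]
and $V$ is a decreasing bijection from $[0,\infty)$ onto $(0,V(0)]$.

Define $\psi(V(\zeta))=S(\zeta)$ and $\psi(0)=0$. Then $\psi'(V(\zeta))=w(\zeta)^\gamma$. So $\psi'$ is nondecreasing on $(0,V(0)]$ and tends to $0$ at the origin. Extend $\psi$ along its tangent beyond $V(0)$, and then evenly. The result is a profile, and for both values of $\gamma$,
\[
\rho(V(\zeta))=-V'(\zeta).
\]

Let $g_i$ be the conjugate of the sum of $h_i^\psi$ and the indicator of the closed unit ball. Then $g_i$ is $1$-Lipschitz and $g^*=h^\psi$ near $0$, so Proposition \ref{p:slow} applies. For large $k$, write $s_k=V(\zeta_k)$. By \eqref{e:lower},
\[
\zeta_k=\int_{s_k}^{V(0)}\frac{ds}{\rho(s)}\le Ck .
\]
If $2^j\le k<2^{j+1}$, it follows that $\psi(s_k)=S(\zeta_k)\ge(1+2C)^{-2}c_j$, whereas $\eps_k\le\eps_{2^j}$. Thus $\psi(s_k)/\eps_k\to\infty$, and all claims follow from Proposition \ref{p:slow}.
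\end{proof}

The case $\gamma=1$ shows that the finite length in Theorem \ref{t:length} is optimal for every matrix of type II or III: the steps can eventually exceed any given summable nonincreasing sequence. For the primal error we obtain the classification announced in the introduction.

\begin{corollary}[exact rates]\label{c:exact}
Let $\A$ have injective blocks. A positive nonincreasing sequence $(\eps_k)$ is attainable for $\A$ if and only if
\[
\limsup_k\eps_k^{1/k}<1\ \ \text{(type I)},\qquad\sum_k\eps_k<\infty\ \ \text{(type II)},\qquad\sum_k\frac{\eps_k}{\sqrt k}<\infty\ \ \text{(type III)}.
\]
Put $\gamma=1$ for type II and $\gamma=\frac12$ for type III. Under Assumptions \ref{A1} and \ref{A2}, every run with admissible step sizes satisfies $\|x^k-\hat x\|=o(k^{-\gamma})$. For every positive sequence $\delta_k\to0$, some such run satisfies $\|x^k-\hat x\|\ge\delta_kk^{-\gamma}$ for infinitely many $k$.
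\end{corollary}
\begin{proof}
The conditions are necessary by Theorem \ref{t:length} and Corollary \ref{c:upper}. For types II and III they are sufficient by Theorem \ref{t:lower}. For type I, take $g=0$, $f=\frac12\|\cdot\|^2$, $x^0\neq0$ and $\tau$ small, so that $x^k=(1-\tau)^kx^0$.

Since $e_k$ is nonincreasing, $k^\gamma e_k\le C\sum_{k/2\le i\le k}i^{\gamma-1}e_i\to0$. For the last claim, choose $k_1<k_2<\cdots$ with $\sum_i\delta_{k_i}<\infty$, and put $\eps_k=\sum_{i:\,k_i\ge k}\delta_{k_i}k_i^{-\gamma}$. Then $\sum_kk^{\gamma-1}\eps_k\le\gamma^{-1}\sum_i\delta_{k_i}$, so this sequence is attainable.
\end{proof}

\begin{corollary}[stopping rules]\label{c:stop}
Let $\A$ have injective blocks. The estimate $\|x^k-\hat x\|=O(\|u^k-u^{k-1}\|)$ holds for every run with admissible step sizes, on every problem satisfying Assumptions \ref{A1} and \ref{A2}, if and only if $\A$ is of type I or II.
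\end{corollary}
\begin{proof}
For types I and II use Proposition \ref{p:eb}. For type III use Theorem \ref{t:lower} with $\gamma=\frac12$.
\end{proof}

Two limits of these results should be kept in mind. First, the worst case is taken over all convex $g_i$. Our slow instances are not piecewise linear-quadratic, so they do not contradict the linear rates observed in the experiments of \cite{LS}. Second, the lower bounds concern PAPC with constant step sizes. For strongly convex $f$, accelerated primal-dual methods with varying step sizes reach a primal error $O(1/k)$ for every matrix \cite{CP}.

\end{document}
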